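# The universality class of the ℓ₁ recovery threshold for well-conditioned correlated Gaussian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which correlated Gaussian sensing matrices have the universal (Donoho–Tanner) threshold of ℓ₁ recovery. The row covariance $R$ has bounded condition number, and the input has independent sign-symmetric entries of density $\rho$. We show that the threshold is universal at every density if and only if every power of $R$ is asymptotically scalar in the entrywise $\ell_4$ norm, which is a deterministic form of rotational symmetry. Necessity follows from a formula for the deviation from the universal threshold. The formula holds for all $\rho$ above a constant $\rho_0<1$ that depends only on the condition number, and its relative error is $O(1-\rho)$, uniformly in the dimension. In this range of densities no such correlation improves on the universal threshold, and universality is decided by a single resolvent of $R$.

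## I. Introduction

Compressed sensing seeks to recover an input $x^0\in\mathbb R^N$ from $P<N$ linear observations $Fx^0$. We take the entries of $x^0$ to be independent, symmetrically distributed, and nonzero with probability $\rho$. The ℓ₁ recovery
$$\text{minimize }\|x\|_1\quad\text{subject to}\quad Fx=Fx^0$$
succeeds if $x^0$ is its unique solution. For i.i.d. Gaussian $F$, success sets in when $P/N$ crosses a threshold $\alpha_{\rm u}(\rho)$. This curve was found by polytope geometry [1] and again by the replica method [2]. Donoho and Tanner observed it for many other ensembles and asked which ensembles share it [3].

Takeda and Kabashima [4] attributed this universality to the rotational symmetry of $F^TF$, and argued that breaking the symmetry should move the threshold. They studied the deformed ensemble
$$F=\sqrt{R_{\rm r}}\;\Xi\,\sqrt R, \tag{1}$$
where $\Xi$ is i.i.d. Gaussian and the invertible factor $R_{\rm r}$ does not affect recovery. For $R$ composed of $2\times2$ blocks, a replica calculation and an experiment showed a small deviation.

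Later rigorous work has supplied sufficient conditions for universality. It covers independent entries [5], [6], and regularized regression or message passing with delocalized matrices [7], [8]. Most recently, Chen et al. [9] obtained the universal threshold whenever the columns of the centered row-space projection have $\ell_4$ norm $O(N^{-1/4})$, and noted that this condition is not necessary. For (1), the threshold has a known expression as an $N$-dimensional variational problem [10], [11]. That expression does not show when the threshold equals $\alpha_{\rm u}$, and we know of no earlier converse.

In this article we prove the converse for (1). Throughout, $R=R_N$ is deterministic with condition number at most $\kappa$, and we scale its spectrum into $[1,\kappa]$. Call a sequence of $N\times N$ matrices $B$ *flat* if
$$\sum_{i,j}\Big(B_{ij}-\frac{\operatorname{Tr}B}{N}\,\delta_{ij}\Big)^4=o(N).$$
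Call $R$ *isotropic* if all its powers are flat. A Haar-rotated matrix $ORO^T$ is isotropic, and so are many deterministic matrices. Our results, stated in full in Section V, are as follows.

* For $\rho\ge\rho_0(\kappa)$, the threshold exceeds $\alpha_{\rm u}$ by an explicit nonnegative quantity, up to a relative error $O(1-\rho)$. This quantity tends to zero exactly when one resolvent of $R$ is flat (Theorem 1).
* The threshold is universal at every density if and only if $R$ is isotropic (Theorem 2).

It is essential that the error is relative. An anisotropy that first appears in a high power of $R$ affects the threshold only at a high order in $1-\rho$, so no expansion of fixed order would detect it.

The article is organized as follows. Section II reduces the threshold to a ground-state energy, and Section III derives universality from isotropy. Section IV evaluates the energy without any isotropy assumption, and Section V deduces the theorems. We close with examples and a short discussion.

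## II. Overview of geometrical analysis

Put $\varepsilon=1-\rho$. Let $\gamma_C$ be the centered Gaussian density with covariance $C$, and let $H(t)=\int_t^\infty\gamma_1$. The universal threshold is the strictly increasing function of $\rho$ given by
$$\rho t=2\varepsilon\{\gamma_1(t)-tH(t)\},\qquad \alpha_{\rm u}=\rho+2\varepsilon H(t). \tag{2}$$
From now on $t$ solves (2), $\alpha=\alpha_{\rm u}(\rho)$ and $\beta=1-\alpha$.

Let $\sigma=\operatorname{sgn}x^0$, $I(\pm1)=\{\pm t\}$, $I(0)=[-t,t]$, and $B_\sigma=\prod_iI(\sigma_i)$. For an independent standard Gaussian $w$, let $z(w,\sigma_1)$ be the point of $I(\sigma_1)$ nearest to $w$, and let $x=w-z$. Equation (2) says that $\mathbb E\,xz=0$ and $\mathbb E\,\partial_wz=\beta$. Integration by parts then gives
$$\mathbb E\,xz=0,\qquad \mathbb E\,z^2=\beta,\qquad \mathbb E\,x^2=\alpha. \tag{3}$$

For a positive definite $K$, take $G\sim N(0,K)$ independent of $\sigma$, and define
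$$\Psi(K)=\mathbb E\max_{z\in B_\sigma}(2G\cdot z-z^TKz),\qquad \alpha_N(R,\rho)=1-\frac1N\sup_{\lambda>0}\Psi(\lambda R^{-1}).$$
Write $z$ for the maximizer and $x=G-Kz$. This pair is Lipschitz in $G$ and is characterized by $z_i=z(x_i+z_i,\sigma_i)$ for all $i$. Also
$$\Psi(K)=\mathbb E(G\cdot z+x\cdot z). \tag{4}$$

**Lemma 1.** *Fix $\rho\in(0,1)$ and $\eta>0$. The probability of recovery under (1) tends to $1$ if $P/N\ge\alpha_N+\eta$, and to $0$ if $P/N\le\alpha_N-\eta$.*

*Proof.* By [10, Theorem II], for given $\sigma$ the transition occurs within $O(\sqrt N)$ of
$$P=\mathbb E_g\min_{\theta\ge0}\operatorname{dist}^2(g,\theta R^{-1/2}B_\sigma),\qquad g\sim N(0,I).$$
For fixed $\theta$, the squared distance has mean $N-\Psi(\theta^2R^{-1})$. Resampling $\sigma_i$ raises it by at most $O(1+|x_i|)$, so the Efron–Stein and Gaussian Poincaré inequalities bound its variance by $O(N)$. The distance is $O(\sqrt N)$-Lipschitz in $\theta$. The minimizing $\theta$ is $O(1)$ with high probability, and so is the minimizer of the mean. A finite net in $\theta$ shows that the minimum, divided by $N$, differs from $\alpha_N$ by $o(1)$ in $L^1$. ∎

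We therefore call $R$ *universal at $\rho$* if $\alpha_N(R,\rho)\to\alpha_{\rm u}(\rho)$.

The relevant transform of $K$ is $A=A(K)=(K-I)L^{-1}$, where $L=\alpha I+\beta K$. It satisfies
$$L^{-1}=I-\beta A,\qquad KL^{-1}=I+\alpha A. \tag{5}$$
Exactly one matrix $K_0=\lambda_0R^{-1}$ has $\operatorname{Tr}A(K_0)=0$, and its spectrum lies in $[1/\kappa,\kappa]$. With $u=\beta\lambda_0/\alpha$, define
$$M_\rho=R(R+uI)^{-1}=\alpha I-\alpha\beta A(K_0). \tag{6}$$
Thus $u$ is determined by $\operatorname{Tr}M_\rho=\alpha N$.

## III. Universality from isotropy: Wiener chaos

Sufficiency is in the spirit of [7]–[9]. We give a proof because isotropy prescribes no rate. The iteration in Step 2 is of the orthogonal AMP type [12].

**Proposition 1.** *An isotropic $R$ is universal at every $\rho\in(0,1)$.*

*Proof.* Take $K=K_0$. We may pass to a subsequence along which $\lambda_0$ and the spectral distribution converge. Write $\operatorname{tr}$ for the limiting normalized trace, and $\mathcal A$ for the continuous functions of $K$. Since $\sum B_{ij}^4\le N\|B\|^4$, polynomial approximation shows that every member of $\mathcal A$ is flat. Call a matrix or random vector *negligible* if its expected sum of squared entries is $o(N)$. "Most $i$" means all but $o(N)$ indices.

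*Step 1: Gaussian fields.* Let $g^1,g^2,g^3$ be independent standard Gaussian vectors. We consider random vectors whose $i$th coordinate is the multiple Wiener integral of a kernel $f_i\in(\mathbb R^{3N})^{\otimes p}$. Define *monomials* and *fields* recursively.

* The vectors $g^1,g^2,g^3$ are monomials.
* If $Z$ is a monomial and $B\in\mathcal A$, then $BZ$ is a field, provided $\operatorname{tr}B=0$ or $Z$ is one of the $g^a$.
* If $k\ge2$ fields have kernels $f^1,\dots,f^k$, then the kernels $f_i^1\otimes\dots\otimes f_i^k$ define a monomial, called a *product*.

An *unfolding* of a tensor is the matrix obtained by dividing its indices into two nonempty groups. We prove three statements by induction.

1. For a monomial or field, all unfoldings of the $(p+1)$-tensor $(f_i)_i$ have operator norm $O(1)$.
2. For a field and most $i$, all unfoldings of $f_i$ have operator norm $o(1)$.
3. For monomials $Z,Z'$, the matrix $\mathbb EZZ'^T-cI$ is negligible for some constant $c$.

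Unfold $\sum_jb_jf_j^1\otimes\dots\otimes f_j^k$, where $k\ge2$. Two different factors, say the first and second, supply a row index and a column index respectively. If $F_j^1,F_j^2$ are the corresponding matrices, the operator Cauchy–Schwarz inequality and statement 1 bound the norm by
$$\Big\|\sum_jF_j^1F_j^{1T}\Big\|^{1/2}\,\Big\|\sum_jF_j^{2T}F_j^2\Big\|^{1/2}\,O\big(\max_j|b_j|\big)=O\big(\max_j|b_j|\big).$$
Taking $b_j=1$, with the basis vector $e_j$ as an extra factor, proves statement 1. Taking $b_j=B_{ij}$ proves statement 2, because $\max_j|B_{ij}|=o(1)$ for most $i$.

For statement 3 only two products need consideration. The entry $\mathbb EZ_iZ'_j$ is a sum over pairings of tensor indices, and each pairing defines a bipartite graph on the factors. The perfect matchings contribute entrywise products of at least two covariance matrices of fields. Each such matrix is flat up to a negligible term, so their entrywise product is scalar up to a negligible term.

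Any other graph has two disjoint edges, one of which does not exhaust the indices of both its ends. By statement 2, the contraction along that edge has norm $o(1)$ for most $i$ and most $j$. By statement 1, the squared norm of the contraction along the other edge has bounded sums over $i$ and over $j$. The term is at most a constant times the product of these two norms, so it is negligible. This proves statement 3.

Chaos variables with vanishing contractions and convergent covariances converge jointly, with all moments, to a Gaussian vector (Nualart–Peccati and Peccati–Tudor, see [13]). By statements 2 and 3, this applies to the $i$th coordinates of finitely many fields for most $i$. The limiting covariance is $\langle BZ,B'Z'\rangle=c\operatorname{tr}BB'$. The product formula and statement 2 also show that a Wick product of two or more fields differs negligibly from their product as defined above.

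*Step 2: approximate solution.* Put $\zeta(w,\sigma)=z(w,\sigma)-\beta w$. By (3),
$$\mathbb E\zeta=\mathbb E\,w\zeta=0,\qquad \mathbb E\zeta^2=\mathbb E(\partial_w\zeta)^2=\alpha\beta.$$
Realize $\sigma_i$ as an odd step function of $g_i^2$. Set $G=K^{1/2}g^1$ and $n=L^{-1}G$. By (5), $\langle n,n\rangle=1-\alpha\beta\operatorname{tr}A^2$, so $\alpha\beta\operatorname{tr}A^2<1$.

Truncate the Hermite series of $\zeta$ in $(w,g^2)$ at a high degree, and rescale it to variance $\alpha\beta$. Call the result $\hat\zeta$, and iterate
$$w^0=n+\sqrt{\alpha\beta}\,Ag^3,\qquad w^{k+1}=n-A\hat\zeta(w^k,g^2).$$
Inductively, up to negligible terms, $\hat\zeta(w^k,g^2)$ is a combination of $g^2$ and products. Hence $w^{k+1}$ is a combination of fields, with unit variance and uncorrelated with $g^2$. The Hermite expansion and the inequality $1-c^m\le m(1-c)$ give
$$\langle w^{k+1}-w^k,w^{k+1}-w^k\rangle\le\operatorname{tr}A^2\;\mathbb E(\partial_w\hat\zeta)^2\,\langle w^k-w^{k-1},w^k-w^{k-1}\rangle.$$
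The factor is below $1$ if the degree is high enough. For large degree and large $k$, the vector $w=w^k$ therefore makes $w+A\zeta(w,\sigma)-n$ arbitrarily small in mean square per coordinate.

The pair $z(w,\sigma)$, $w-z(w,\sigma)$ is the exact solution when $G$ is replaced by $L(w+A\zeta)$. It therefore approximates the true solution. By (3) and (5),
$$N^{-1}\mathbb E\,x\cdot z\to0,\qquad N^{-1}\mathbb E\,G\cdot z\to\beta\langle G,n\rangle=\beta.$$
Thus $\Psi(K)/N\to\beta$. The function $\theta\mapsto\Psi(\theta^2K)$ is concave, and its derivative at $1$ is $2\mathbb E\,x\cdot z=o(N)$. Its maximizer is bounded, so $\alpha_N\to\alpha$. ∎

## IV. Deformed problem: cavity analysis

In this section $K$ is any symmetric matrix with spectrum in $[1/\kappa_1,\kappa_1]$, and $\varepsilon$ is sufficiently small in terms of $\kappa_1$. Implied constants depend only on $\kappa_1$. For a function of $y\in\mathbb R^2$, the symbol $O_*$ allows an extra factor $e^{O(|y|)}$. From (2),
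$$t=\sqrt{2/\pi}\,\varepsilon\,(1+O(\varepsilon)),\qquad \beta=t^2(1+O(\varepsilon)).$$
In particular $I+A=K+O(\beta)$ in operator norm. We measure all errors against
$$\mathcal D=\mathcal D(A)=\sum_iA_{ii}^2+\beta\sum_{i\ne j}A_{ij}^4.$$

### A. Smooth representation

If $\sigma_i=\pm1$, the pair $(z_i,x_i)$ lies on the line $z=\pm t$. If $\sigma_i=0$, it lies on the staircase
$$\{z=-t,\ x\le0\}\cup\{|z|\le t,\ x=0\}\cup\{z=t,\ x\ge0\}.$$
Let $J=\{i:|z_i|<t\}$. The map $(z,x)\mapsto G=x+Kz$ is a bijection from the product of these curves onto $\mathbb R^N$, with Jacobian $\det K_{JJ}$. With respect to arc length, $(z,x)$ therefore has density
$$\gamma_K(x)\,e^{-x\cdot z-z^TKz/2}\det K_{JJ}.$$
The total mass is $1$ for every $\sigma$, so we can average over $\sigma$ without replicas.

We now split the Gaussian factors to obtain a log-concave measure, as in [14]. Put $s=1/(2\kappa_1)$, $S=2\kappa_1$ and $C=(K-sI)\oplus(SI-K)$. For $\Phi=(\phi,\psi)\sim N(0,C)$,
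$$\gamma_K(x)e^{-z^TKz/2}=\mathbb E\prod_i\gamma_s(x_i-\phi_i)\,e^{\psi_iz_i-Sz_i^2/2}.$$
Keeping $\Phi$ as a variable defines a joint law of $(\sigma,z,x,\Phi)$. We regard $\Phi$ as $N$ sites $\Phi_i\in\mathbb R^2$, so $C_{ij}$ is a $2\times2$ block.

Integrating out $(\sigma_i,z_i,x_i)$ gives a weight $W(\Phi_i)$ for $i\notin J$ and $\widetilde W(\Phi_i)$ for $i\in J$. With $X\sim N(\phi,s)$,
$$W=e^{-(S-s)t^2/2}\{p_0\cosh t(\psi-\phi)+p_1\sinh t(\psi-\phi)\},\qquad \widetilde W=\varepsilon\gamma_s(\phi)\int_{-t}^te^{\psi z-Sz^2/2}dz,$$
$$p_0=1-\varepsilon\,\mathbb P(|X|\le st),\qquad p_1=\varepsilon\{\mathbb P(X>st)-\mathbb P(X<-st)\}.$$
Let $d=\widetilde W/W$ and $D=\operatorname{diag}d(\Phi_j)$. Summing over $J$ shows that $\Phi$ has the law
$$\mu\propto\gamma_Ce^V,\qquad V=\sum_j\log W(\Phi_j)+\log\det(I+KD).$$
Put $T=(K^{-1}+D)^{-1}$, so that $0\preceq T\preceq K$. Define $V_i$ and $T^{(i)}$ by deleting $\log W(\Phi_i)$ and setting $D_{ii}=0$. The *cavity measure* is $\mu_i\propto\gamma_Ce^{V_i}$. All these measures are even. With $\omega_i=T^{(i)}_{ii}$,
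$$e^V=(W+\omega_i\widetilde W)(\Phi_i)\,e^{V_i},\qquad T_{ij}=\frac{T^{(i)}_{ij}}{1+\omega_id(\Phi_i)}. \tag{7}$$

Write $\mathfrak s(\phi)=\mathbb E\operatorname{sgn}X$ and $\mathfrak a(\phi)=\mathbb E|X|=\phi\mathfrak s+2s\gamma_s$. Define
$$\chi_k=\tfrac12(\psi-\phi)^2+\sqrt{\pi/2}\,\{\psi\mathfrak s(\phi)-\mathfrak a(\phi)+2k\gamma_s(\phi)\}.$$
We use $|\cdot|_p$ for vector norms and $\|\cdot\|_{S_4}$ for the Schatten norm.

**Lemma 2.** *Let $v_j=\log W+K_{jj}d$. For $k=2,3,4$,*
$$|v_j^{(k)}(y)|\lesssim\min\{\varepsilon,\beta(1+|y|)\},\qquad v_j^{(4)}=\beta\chi_{K_{jj}}^{(4)}+O(\varepsilon^3(1+|y|)^3). \tag{8}$$
*Let $U$ be $V$ or $V_i$, omitting site $i$ in the latter case. If $\sum_r1/p_r=1$, then*
$$U^{(k)}(h^1,\dots,h^k)=\sum_jv_j^{(k)}(\Phi_j)(h^1_j,\dots,h^k_j)+O\Big(\beta^2\prod_r|h^r|_{p_r}\Big). \tag{9}$$
*Moreover $\|U'''(h,\cdot,\cdot)\|_{S_4}\lesssim\varepsilon|h|_4$.*

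*Proof.* Factor $W$ as a constant times $\cosh t(\psi-\phi)\,\{p_0+p_1\tanh t(\psi-\phi)\}$. Together with their derivatives,
$$p_0=1-2\varepsilon st\gamma_s+O(\varepsilon^3),\qquad p_1=\varepsilon\mathfrak s+O(\varepsilon^3).$$
Since $W\gtrsim e^{t|\psi-\phi|}$, the function $d$ and its derivatives are $O(\beta)$. The leading term of $d$ is $2\varepsilon t\gamma_s$. Now (8) follows from $|\tanh a|\le\min(1,|a|)$ and Taylor expansion.

A derivative of $\log\det(I+KD)$ is a sum of terms $\pm\operatorname{Tr}(TD_1\cdots TD_m)$, where the $D_a$ are derivatives of $D$. For $m\ge2$, Hölder's inequality for Schatten norms gives the error in (9). For $m=1$, use $T_{jj}=K_{jj}+O(\beta)$.

Finally, the Hessian of the logarithmic determinant has blocks $\delta_{jl}T_{jj}\nabla^2d_j-T_{jl}^2\nabla d_j\nabla d_l^T$. Differentiate these along $h$. The derivative of $T$ has $S_4$ norm $O(\beta|h|_4)$. Entrywise multiplication by the positive semidefinite matrix $T$ has norm at most $\max_jT_{jj}$ on $S_4$. Together with (8), this proves the last claim. ∎

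In particular $\|U''\|\lesssim\varepsilon$. Hence $\mu$, $\mu_i$ and their conditional laws given one site are uniformly log-concave. They have sub-Gaussian linear functionals and satisfy the Poincaré inequalities $\mathbb E|f-\mathbb Ef|^p\lesssim\mathbb E|\nabla f|^p$ for $p=2,4$.

### B. Cavity distribution

Write the density of $\Phi_i$ under $\mu_i$ as a constant times $\gamma_{c_i}(y)e^{q_i(y)}$, where $q_i$ is even and vanishes to fourth order at $0$. Define
$$m_{ji}=\partial_y\,\mathbb E_{\mu_i}[\Phi_j\mid\Phi_i=y]\big|_{y=0},\qquad a_i=\sum_{j\ne i}|m_{ji}|^4.$$

**Lemma 3.** *We have $\sum_j|m_{ji}|^2\lesssim1$, $c_i=C_{ii}+O(\varepsilon)$ and $|q_i(y)|\lesssim\varepsilon|y|^2$. Furthermore,*
$$\big|\mathbb E_{\mu_i}[\Phi\mid\Phi_i=y]-m_{\cdot i}\,y\big|_2=O_*(\beta\sqrt{a_i}),\qquad q_i(y)=O_*(\beta a_i). \tag{10}$$
*For a unit vector $e\in\mathbb R^2$ and $y=\theta e$,*
$$\partial_\theta^4q_i(\theta e)=\beta\sum_{j\ne i}\mathbb E_{N(0,C)}\big[\chi^{(4)}_{K_{jj}}(\Phi_j)\mid\Phi_i=y\big](m_{ji}e)^{\otimes4}+O_*(\varepsilon^3a_i). \tag{11}$$

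The proof uses a dynamical form of the Helffer–Sjöstrand representation [15], and a self-bounding moment estimate of the kind used in stochastic homogenization [16].

*Proof.* Under $N(0,C)$, given $\Phi_i=\theta e$, the other sites have mean $\theta h$ and covariance $C_\circ$. Here $|h|_2$, $\|C_\circ\|$ and $\|C_\circ^{-1}\|$ are $O(1)$. Put $U=V_i$ and
$$\ell(\theta)=\log\int\gamma_{C_\circ}(\Phi-\theta h)\,e^{U(\Phi)}d\Phi.$$
Then $q_i(\theta e)$ is $\ell$ minus its quadratic Taylor polynomial. The conditional mean $\bar\Phi(\theta)$ under $\mu_i$ satisfies $\bar\Phi(0)=0$ and $\ell'=h^TC_\circ^{-1}(\bar\Phi-\theta h)$.

*Dynamics.* The conditional law is the law of the stationary reversible Langevin diffusion
$$\Phi^\tau=\theta h+Z^\tau+\int_{-\infty}^\tau e^{\tau'-\tau}C_\circ\nabla U(\Phi^{\tau'})\,d\tau'. \tag{12}$$
Here $Z$ is the Ornstein–Uhlenbeck process with covariance $e^{-|\tau-\tau'|}C_\circ$. The right side is a contraction, so the solution is smooth in $\theta$. Let $\delta,\delta',\delta''$ be its first three derivatives in $\theta$.

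Let $Q(\tau,\tau')$ be the propagator of $\dot\xi=-(I-C_\circ U''(\Phi^\tau))\xi$. It satisfies $\|Q(\tau,\tau')\|\le e^{-(\tau-\tau')/2}$. At time $0$,
$$\delta=\int_{-\infty}^0Q(0,\tau)h\,d\tau,\qquad \delta'=\int_{-\infty}^0Q(0,\tau)C_\circ U'''(\delta,\delta,\cdot)\,d\tau,$$
$$\delta''=\int_{-\infty}^0Q(0,\tau)C_\circ\{U^{(4)}(\delta,\delta,\delta,\cdot)+3U'''(\delta,\delta',\cdot)\}\,d\tau,$$
with the integrands evaluated at time $\tau$. In particular $|\delta-h|_2\lesssim\varepsilon$, so $|\ell''|\lesssim\varepsilon$. This gives the first three assertions. It also gives $|\bar\Phi-\theta h|_2\lesssim\varepsilon|\theta|$, so each $\Phi_j$ has $L^p$ norms $O_p(1+|\theta|)$.

*An $\ell_4$ estimate.* Put $n(\theta)=\mathbb E\delta$, so that $n_j(0)=m_{ji}e$. A unit Cameron–Martin perturbation of the driving noise changes the path by some $\xi$ with $\int|\xi^\tau|_2^2\,d\tau\lesssim1$. It changes $\delta^0$ by $\int B^\tau\xi^\tau d\tau$, where $B^\tau=Q(0,\tau)C_\circ U'''(\delta^\tau,\cdot,\cdot)$.

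The fourth powers of the row norms of a matrix sum to at most the fourth power of its $S_4$ norm. The $L^4$ Poincaré inequality on Wiener space, Minkowski's inequality and Lemma 2 therefore give
$$\mathbb E|\delta-n|_4^4\lesssim\mathbb E\Big(\int_{-\infty}^0\|B^\tau\|_{S_4}^2\,d\tau\Big)^2\lesssim\varepsilon^4\,\mathbb E|\delta|_4^4.$$
Absorbing the fluctuation into the left side yields
$$\mathbb E|\delta-n|_4^4\lesssim\varepsilon^4|n|_4^4. \tag{13}$$
Now (8) and (9) give $|n'|_2\lesssim\varepsilon|n|_4^2\lesssim\varepsilon|n|_4$. By Gronwall's inequality,
$$|n(\theta)-n(0)|_4=O_*(\varepsilon a_i^{1/4}). \tag{14}$$
Split $\delta=n+(\delta-n)$. In (8), use the bound $\beta(1+|y|)$ for the first part and the bound $\varepsilon$ for the second. This gives
$$\mathbb E|U'''(\delta,\delta,\cdot)|_2^2+\mathbb E|\delta'|_2^2=O_*(\beta^2a_i). \tag{15}$$
Since $\bar\Phi''=\mathbb E\delta'$, the first estimate in (10) follows.

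*Time reversal.* We have $\ell^{(4)}=h^TC_\circ^{-1}\mathbb E\delta''$. By stationarity,
$$\ell^{(4)}=\mathbb E\,U^{(4)}(\delta^*,\delta,\delta,\delta)+3\,\mathbb E\,U'''(\delta^*,\delta,\delta'),\qquad \delta^*=\int_0^\infty C_\circ Q(\tau,0)^TC_\circ^{-1}h\,d\tau.$$
Because $C_\circ(C_\circ U'')^TC_\circ^{-1}=C_\circ U''$, the vector $\delta^*$ is $\delta^0$ computed from the reversed path. By reversibility it has mean $n$ and satisfies (13). The argument for (15) then bounds the second term by $O_*(\beta^2a_i)$.

In the first term apply (9), and replace all four vectors by $n(\theta)$. By (8) and (13), the terms with one fluctuation cost $O_*(\beta\varepsilon a_i)$, and those with more cost $O_*(\varepsilon^3a_i)$. By (14), we may then replace $n(\theta)$ by $n(0)$ at the same cost.

Finally, each coordinate of the integral in (12) has mean $O(\varepsilon|\theta|)$. It is $O(\varepsilon)$-Lipschitz in the noise, so its variance is $O(\varepsilon^2)$. Thus $\Phi_j=\theta h_j+Z_j+O_*(\varepsilon)$ in $L^2$. The second estimate in (8) now proves (11), and integrating (11) completes (10). ∎

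### C. Self-consistent equations

Let $C'$ be $C$ with $K$ replaced by $I+A$, and put $m'_{ji}=C'_{ji}(C'_{ii})^{-1}$. The next lemma is a quantitative form of the adaptive TAP equations [17].

**Lemma 4.** *We have $\sum_i|c_i-C'_{ii}|^2\lesssim\beta\mathcal D$. For $j\ne i$,*
$$|m_{ji}-m'_{ji}|\lesssim\varepsilon|A_{ij}|+E_{ji},\qquad\text{where } 0\le E_{ji}\lesssim1,\quad \sum_{i\ne j}E_{ji}^2\lesssim\beta\mathcal D.$$

*Proof.* Put $\Gamma=\operatorname{Cov}_\mu\Phi$, $\bar T=\mathbb E_\mu T$, $\bar\omega_i=\mathbb E_{\mu_i}\omega_i$ and $b_i=\mathbb E_\mu\sum_{j\ne i}T_{ij}^4$.

*Fluctuations of $T$.* We have $\nabla_lT_{ij}=-T_{il}T_{lj}\nabla d(\Phi_l)$, and the matrix $(T_{lj}^2)$ has bounded norm. The $L^4$ Poincaré inequality gives $\sum_{j\ne i}\mathbb E(T_{ij}-\bar T_{ij})^4\lesssim\beta^4b_i$. Using also (7) and $d\mu/d\mu_i\gtrsim1$, we obtain
$$b_i\lesssim\sum_{j\ne i}\bar T_{ij}^4,\qquad \operatorname{Var}_{\mu_i}\omega_i\lesssim\beta^2b_i. \tag{16}$$

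*Approximate equations.* For a $2\times2$ covariance $c$ and $\omega>0$, let $\Gamma(c,\omega)$ be the covariance of the law proportional to $\gamma_c(W+\omega\widetilde W)$. Set
$$\Sigma(c,\omega)=c^{-1}-\Gamma(c,\omega)^{-1},\qquad \mathcal T(c,\omega)=\frac{\omega\int\gamma_cW}{\int\gamma_c(W+\omega\widetilde W)}.$$
Since $W-1$ and $\widetilde W$ are $O_*(\beta)$, the functions $\Gamma(c,\omega)-c$, $\Sigma$ and $\mathcal T-\omega$ are $O(\beta)$ in $C^1$ on compact sets.

Put $e_i=\beta\sqrt{a_i+b_i}$ and $\Sigma_i=\Sigma(c_i,\bar\omega_i)$. Express expectations under $\mu$ through (7). By (16) we may replace $\omega_i$ by $\bar\omega_i$. By (10) we may replace the conditional mean by $m_{\cdot i}y$ and drop $q_i$. With errors in Frobenius norm, this gives
$$\Gamma_{i\cdot}=\Gamma(c_i,\bar\omega_i)\,m_{\cdot i}^T+O(e_i),\qquad \bar T_{ii}=\mathcal T(c_i,\bar\omega_i)+O(e_i). \tag{17}$$
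The same replacements, followed by integration by parts in $y$, give $\mathbb E_\mu[\nabla_iV\,\Phi^T]=\Sigma_i\Gamma_{i\cdot}+O(e_i)$. Insert this into the identity $\mathbb E_\mu[(C^{-1}\Phi-\nabla V)\Phi^T]=I$. We find
$$\big\|(C^{-1}-\textstyle\bigoplus_i\Sigma_i)\Gamma-I\big\|_F\lesssim\mathcal E,\qquad \mathcal E^2=\sum_ie_i^2. \tag{18}$$

*The exact solution.* Given $(z,x)$, the vectors $\phi$ and $\psi$ are independent, with laws
$$\phi\sim N\big((I-sK^{-1})x,\ s(I-sK^{-1})\big),\qquad \psi\sim N\big((SI-K)z,\ SI-K\big). \tag{19}$$
The case $K=I$ corresponds to $c_*=\operatorname{diag}(1-s,S-1)$ and $\omega=1$. Write $p_s=\alpha+s\beta$ and $p_S=\alpha+S\beta$. At this point, (3) and (19) give
$$\Gamma_*=\operatorname{diag}\big(p_s(1-s),\,p_S(S-1)\big),\qquad \Sigma_*=\operatorname{diag}(-\beta/p_s,\,\beta/p_S),\qquad \mathcal T_*=\alpha.$$
By (5), the matrix $\widehat\Gamma=(C^{-1}-\bigoplus\Sigma_*)^{-1}$ has blocks
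$$\widehat\Gamma_{ij}=\delta_{ij}\Gamma_*+A_{ij}\operatorname{diag}(p_s^2,-p_S^2). \tag{20}$$
No higher power of $A$ appears here. This is why a single resolvent will suffice.

Differentiating $\det(I+KD)=\sum_J\det K_{JJ}\prod_{j\in J}d(\Phi_j)$ in $K$ gives $\mathbb E[K_{JJ}^{-1}\mid\Phi]=D(I+KD)^{-1}$, where $K_{JJ}^{-1}$ is padded with zeros. Since $\partial z/\partial G=K_{JJ}^{-1}$, Gaussian integration by parts yields
$$\bar T=\mathbb E\,xG^T=\mathbb E\,xx^T+\mathbb E[xz^T]K.$$
By (19), this is an affine function of $\Gamma$ with bounded matrix coefficients. Its value at $\widehat\Gamma$ is $\alpha KL^{-1}$. Hence
$$\|\bar T-\alpha I-\alpha^2A\|_F\lesssim\Delta:=\|\Gamma-\widehat\Gamma\|_F. \tag{21}$$

*Stability.* Put $\mathcal X^2=\sum_i(|c_i-c_*|^2+|\bar\omega_i-1|^2)$. Then
$$\Delta\lesssim\beta\mathcal X+\mathcal E,\qquad \mathcal X\lesssim\sqrt{\mathcal D}+\Delta+\beta\mathcal X+\mathcal E,\qquad \mathcal E^2\lesssim\beta\mathcal D+\beta^2(\Delta+\mathcal E)^2.$$
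The first inequality comes from (18). The second comes from the diagonal parts of (17), (20) and (21). Their off-diagonal parts, with (16) and the boundedness of all entries, give $\sum_i(a_i+b_i)\lesssim\sum_{i\ne j}A_{ij}^4+(\Delta+\mathcal E)^2$, which is the third.

For small $\beta$ we conclude that $\mathcal X^2\lesssim\mathcal D$ and $(\Delta+\mathcal E)^2\lesssim\beta\mathcal D$. Finally, (20) says that $\widehat\Gamma_{ij}-\delta_{ij}\Gamma_*=C'_{ij}-\delta_{ij}c_*+O(\beta|A_{ij}|)$, and we have $\Gamma(c_i,\bar\omega_i)=C'_{ii}+O(\varepsilon)$. Substitution in (17) proves both claims. ∎

### D. Evaluation of the energy

Gaussian integration by parts turns (4) into $\Psi=\sum_i\Psi_i$, where $\Psi_i=\mathbb E(\mathbf 1_{i\in J}+x_iz_i)$.

Let $Y_\pm$ be the value of $x_i$ when $\sigma_i$ is reset to $\pm1$. Suppose $\sigma_i=0$. Then $(z_i,x_i)=(t,Y_+)$ if $Y_+\ge0$, and $(z_i,x_i)=(-t,Y_-)$ if $Y_-\le0$. Otherwise $i\in J$. Since $Y_-$ has the law of $-Y_+$,
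$$\Psi_i=\mathbb E\,\Theta(Y_+),\qquad \Theta(Y)=-\varepsilon\operatorname{sgn}Y+\varepsilon t|Y|+tY.$$
Given $\sigma_i=1$, the law of $\Phi$ is $\mu_i$ tilted by $e^{t(\psi_i-\phi_i)}$, and $x_i$ is conditionally $N(\phi_i-st,s)$. Let $\Omega$ be the even part of $e^{t(\psi-\phi)}\mathbb E\,\Theta(X-st)$, where $X\sim N(\phi,s)$. Then
$$\Psi_i=\frac{\int\gamma_{c_i}e^{q_i}\,\Omega}{\int\gamma_{c_i}e^{q_i}\cosh t(\psi-\phi)}. \tag{22}$$
Taylor expansion gives $\Omega=\beta f+O_*(\varepsilon^3)$, where
$$f=\phi(\psi-\phi)-s+\sqrt{\pi/2}\,\{2\mathfrak a(\phi)-\psi\mathfrak s(\phi)\}.$$
Put $k_i=1+A_{ii}$ and $r_{ij}=A_{ij}/\sqrt{k_ik_j}$.

*The Gaussian part.* If $q_i=0$ and $c_i=c$, then $Y_+\sim N(-tk,v)$, where $v=c_{11}+s$ and $k=v-c_{12}$. Denote the resulting value of (22) by $g(k,v)$. Direct differentiation and (2) give $g(1,1)=\beta$ and $\nabla g(1,1)=0$ exactly.

On compact sets, $g/\beta$ differs by $O(\varepsilon)$ in $C^2$ from
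$$g_0(k,v)=\int\gamma_cf=\frac k{\sqrt v}+\sqrt v-k.$$
This function also has value $1$ and zero gradient at $(1,1)$, and $g_0(k,k)=1-(\sqrt k-1)^2$. At $c=C'_{ii}$ we have $k=v=k_i$. Writing $g_i$ for the value of $g$ at $c_i$, we obtain from Lemma 4 and Cauchy–Schwarz
$$\sum_i(\beta-g_i)=\beta\sum_i(\sqrt{k_i}-1)^2+O(\varepsilon\beta\mathcal D). \tag{23}$$

*The non-Gaussian part.* Let $\mathbb E'$ refer to $N(0,C')$. Let $\varrho_{ij}(y)$ be $\mathbb E'[\chi_{k_j}(\Phi_j)\mid\Phi_i=y]$ minus its quadratic Taylor polynomial, so that $\varrho_{ij}=O_*(A_{ij}^4)$. Define
$$\eta_i=\sum_{j\ne i}\big\{(\varepsilon+|A_{ii}|)A_{ij}^4+E_{ji}|A_{ij}|^3+E_{ji}^4\big\}.$$
Lemma 4 and Cauchy–Schwarz give $\beta\sum_i\eta_i\lesssim\varepsilon\mathcal D$.

In (11), replace $C$, $K_{jj}$, $m_{ji}$ by $C'$, $k_j$, $m'_{ji}$, and integrate four times. This yields
$$q_i=\beta\sum_{j\ne i}\varrho_{ij}+O_*(\beta\eta_i).$$
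We insert this in (22). The bound $|q_i|\lesssim\varepsilon|y|^2$ makes all remainders integrable, and we find
$$\Psi_i-g_i=\beta^2\sum_{j\ne i}\operatorname{Cov}'\big(f(\Phi_i),\varrho_{ij}(\Phi_i)\big)+O(\beta^2\eta_i). \tag{24}$$

The second Hermite component of $f$ under $N(0,C'_{ii})$ is determined by $\nabla g_0(k_i,k_i)=O(|A_{ii}|)$, so its contribution is absorbed in $\eta_i$. The higher components are orthogonal to quadratic polynomials. They contribute exactly the terms of degree at least four in $A_{ij}$ of $\mathbb E'f(\Phi_i)\chi_{k_j}(\Phi_j)$. The quadratic parts of $f$ and $\chi_{k_j}$ do not affect these terms.

Undoing the smoothing, take $X\sim N(0,I+A)$ independent of $\psi$, and recall that $\mathbb E'\psi_i\psi_j=-A_{ij}$. With $r=r_{ij}$,
$$\begin{aligned}
&\frac\pi2\,\mathbb E\,(2|X_i|-\psi_i\operatorname{sgn}X_i)\big(\psi_j\operatorname{sgn}X_j-|X_j|+2k_j\delta(X_j)\big)\\
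&\quad=\sqrt{k_ik_j}\,\Big\{r\arcsin r-2\big(\sqrt{1-r^2}+r\arcsin r\big)+2\sqrt{1-r^2}\Big\}=-A_{ij}\arcsin r_{ij}.
\end{aligned}$$
Removing the quadratic term leaves $-A_{ij}(\arcsin r_{ij}-r_{ij})$. Combining (23) and (24), we have proved the following.

**Proposition 2.** *If $K$ has spectrum in $[1/\kappa_1,\kappa_1]$ and $\varepsilon\le\varepsilon_0(\kappa_1)$, then*
$$N\beta-\Psi(K)=\beta\sum_i(\sqrt{k_i}-1)^2+\beta^2\sum_{i\ne j}A_{ij}(\arcsin r_{ij}-r_{ij})+O(\varepsilon\beta\mathcal D).$$

Since $r(\arcsin r-r)\asymp r^4$, the two main terms together are comparable to $\beta\mathcal D$. The error is thus relative.

## V. Deviation from the universal threshold

It remains to optimize the scale of $K$. Suppose that $K$ has condition number at most $\kappa$, and put $\bar k=\operatorname{Tr}K/N$. The inequality $-z^TKz\le t^2\sigma^TK\sigma-2t\sigma^TKz$ gives, for small $\varepsilon$,
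$$\Psi(K)/N\le-\rho t^2\bar k+2\varepsilon t\big(\sqrt{\bar k}+t\kappa\bar k\big)\le\beta\big(3\sqrt{\bar k}-\bar k/2\big).$$
Hence $\Psi(K)\le N\beta/(4\kappa)$ unless $(12\kappa)^{-2}\le\bar k\le36$. In that range Proposition 2 applies with $\kappa_1=144\kappa^3$.

From now on $A$, $k_i$ and $r_{ij}$ refer to $K_0$. For $\lambda K_0$ in the range above, put $A_\lambda=A(\lambda K_0)$. In operator norm,
$$I+A_\lambda=\lambda(I+A)+O(\beta|\lambda-1|).$$
Since $\operatorname{Tr}A=0$, taking traces gives
$$\|A_\lambda-A\|_F^2\lesssim N(\lambda-1)^2\lesssim\mathcal D(A_\lambda).$$
Replacing $A_\lambda$ by $A$ in the off-diagonal sum therefore changes that sum by $O\big(\|A_\lambda-A\|_F\sqrt{\mathcal D(A_\lambda)/\beta}\big)$. Consequently
$$N\beta-\Psi(\lambda K_0)=(1+O(\varepsilon))\Big\{\beta\sum_i(\sqrt{\lambda k_i}-1)^2+\beta^2\sum_{i\ne j}A_{ij}(\arcsin r_{ij}-r_{ij})\Big\}.$$
The first sum is smallest at $\sqrt\lambda=N^{-1}\sum_i\sqrt{k_i}$, where it equals $N$ times the empirical variance of $\sqrt{k_i}$. This $\lambda$ lies in $[1/(2\kappa),1]$ and gives $\Psi\ge N\beta\{1/(2\kappa)-O(\varepsilon)\}$. The excluded scales thus do not affect the supremum, and we arrive at our first main result.

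**Theorem 1.** *For every $\kappa\ge1$ there are $\rho_0<1$ and $C_0$ with the following property. Let $N\ge1$, let $R$ be positive definite with condition number at most $\kappa$, and let $\rho\in[\rho_0,1)$. Define $A=(\alpha I-M_\rho)/(\alpha\beta)$ by (6), and put $k_i=1+A_{ii}$, $r_{ij}=A_{ij}/\sqrt{k_ik_j}$. Then*
$$\alpha_N(R,\rho)-\alpha_{\rm u}(\rho)=(1+\vartheta)\Big\{\beta\operatorname{Var}_i\sqrt{k_i}+\frac{\beta^2}N\sum_{i\ne j}A_{ij}(\arcsin r_{ij}-r_{ij})\Big\},$$
*where $|\vartheta|\le C_0(1-\rho)\le1/2$. In particular $\alpha_N(R,\rho)\ge\alpha_{\rm u}(\rho)$, and a sequence of such matrices is universal at $\rho$ if and only if $M_\rho$ is flat.*

For the last assertion, note that the expression in braces is comparable to $\beta\mathcal D(A)/N$. Varying $\rho$ gives the characterization of the universality class.

**Theorem 2.** *Let $R=R_N$ have condition number at most $\kappa$. The following are equivalent.*

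(a) *$R$ is universal at every $\rho\in(0,1)$.*

(b) *$R$ is universal at infinitely many $\rho\in[\rho_0(\kappa),1)$.*

(c) *$R$ is isotropic.*

*Proof.* Proposition 1 shows that (c) implies (a), and (a) implies (b).

Assume (b), and choose countably many such densities. Any subsequence has a further subsequence along which the parameter $u$ in (6) converges for each of them. The limits are bounded. They are distinct, because $\operatorname{Tr}M_\rho/N=\alpha_{\rm u}(\rho)$ and the left side is Lipschitz in $u$. By Theorem 1, $(R+uI)^{-1}$ is flat for each of these infinitely many values.

The functions $f\in C[1,\kappa]$ for which $f(R)$ is flat along this subsequence form a closed subspace. If a signed measure annihilates this subspace, the zeros of its Stieltjes transform accumulate outside $[1,\kappa]$, so the measure is zero. The subspace is thus all of $C[1,\kappa]$. Since the first subsequence was arbitrary, (c) follows. ∎

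## VI. Examples of non-universal thresholds

*Blockwise model.* In the model of [4], $R$ consists of blocks $\begin{pmatrix}1&r\\r&1\end{pmatrix}$. By symmetry $A_{ii}=0$, and the nonzero entries of $A$ have modulus $|r|(1+O(\beta))$. Theorem 1 gives
$$\alpha_N-\alpha_{\rm u}=(1+O(\varepsilon))\,\beta^2\,(r\arcsin r-r^2),$$
uniformly for $|r|$ bounded away from $1$. The deviation is of fourth order in $r$, which is consistent with its being visible in [4] only at strong correlation.

At $\rho=0.5$ and $r=0.9$, the value reported in [4] is $0.83649$, against $\alpha_{\rm u}\approx0.8313$. The deviation is $0.0052$, and our leading term gives $0.0056$. This is only a comparison, since we have not shown that these parameters lie in the range of Theorem 1.

*Vanishing correlations.* Let $\mathsf H$ be the symmetric orthogonal Walsh–Hadamard matrix of size $N/2$, and let
$$R=(I+a\mathsf H)\oplus(I+b\mathsf H),\qquad |a|,|b|<1.$$
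Every entry of $R-I$ is $O(N^{-1/2})$. If $|a|=|b|$, then $R$ is isotropic and its whole threshold curve is universal. If $|a|\ne|b|$, the diagonal of $(R+uI)^{-1}$ has different limits on the two blocks for every $u>0$. The threshold is then strictly larger than $\alpha_{\rm u}$ at every $\rho\in[\rho_0,1)$. Small pairwise correlations are therefore not sufficient for universality.

## VII. Summary and discussion

For correlated Gaussian matrices of bounded condition number and independent sign-symmetric inputs, the threshold curve is universal exactly when the covariance is isotropic. This makes precise, in both directions, the link between symmetry and universality proposed in [4]. In geometrical terms, it identifies which biased projections (1) of the cross-polytope preserve typical faces up to the same threshold as the unbiased projection. For $\rho\ge\rho_0(\kappa)$ the unbiased projection is optimal in this class, and Theorem 1 gives the cost of the bias.

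We have not computed $\rho_0(\kappa)$, and we make no claim about the sign of the deviation at lower densities. Sign symmetry matters: with biased signs, correlation can move the threshold in either direction [11]. The smoothing in Section IV also needs $K$ to be invertible, so the converse does not cover arbitrary deterministic sensing matrices. We conjecture that Theorem 1 has an analogue for them, with the row-space projection in place of $M_\rho$.

## References

[1] D. L. Donoho, "High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension," *Discrete Comput. Geom.* 35, 2006.

[2] Y. Kabashima, T. Wadayama and T. Tanaka, "A typical reconstruction limit for compressed sensing based on $L_p$-norm minimization," *J. Stat. Mech.*, L09003, 2009.

[3] D. L. Donoho and J. Tanner, "Observed universality of phase transitions in high-dimensional geometry, with implications for modern data analysis and signal processing," arXiv:0906.2530.

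[4] K. Takeda and Y. Kabashima, "A study of the universal threshold in the ℓ₁ recovery by statistical mechanics," arXiv:1203.6246. See also arXiv:1001.4361.

[5] M. Bayati, M. Lelarge and A. Montanari, "Universality in polytope phase transitions and message passing algorithms," *Ann. Appl. Probab.* 25, 2015.

[6] S. Oymak and J. A. Tropp, "Universality laws for randomized dimension reduction, with applications," *Inf. Inference* 7, 2018.

[7] R. Dudeja, S. Sen and Y. M. Lu, "Spectral universality of regularized linear regression with nearly deterministic sensing matrices," arXiv:2208.02753.

[8] T. Wang, X. Zhong and Z. Fan, "Universality of approximate message passing algorithms and tensor networks," *Ann. Appl. Probab.* 34, 2024.

[9] Z. Chen, Y. Zhang, Y. Ji, Z. Dong and W. Liu, "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

[10] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference* 3, 2014.

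[11] H. Huang, "LASSO risk and phase transition under dependence," arXiv:2103.16035.

[12] J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access* 5, 2017.

[13] I. Nourdin and G. Peccati, *Normal Approximations with Malliavin Calculus*, Cambridge University Press, 2012.

[14] R. Bauerschmidt and T. Bodineau, "A very simple proof of the LSI for high temperature spin systems," *J. Funct. Anal.* 276, 2019.

[15] B. Helffer and J. Sjöstrand, "On the correlation for Kac-like models in the convex case," *J. Stat. Phys.* 74, 1994.

[16] A. Gloria and F. Otto, "An optimal variance estimate in stochastic homogenization of discrete elliptic equations," *Ann. Probab.* 39, 2011.

[17] M. Opper and O. Winther, "Adaptive and self-averaging Thouless–Anderson–Palmer mean-field theory for probabilistic modeling," *Phys. Rev. E* 64, 2001. For cumulant corrections to these equations, see M. Opper, U. Paquet and O. Winther, *J. Mach. Learn. Res.* 14, 2013.
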